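\documentclass[12pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\dist}{dist}
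\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{The optimal restricted isometry order for complex dictionary-sparse phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Dictionary-sparse phase retrieval asks for a signal with few large frame coefficients, given only the intensities of its measurements. For complex signals with $k$ nonzero coefficients, the known guarantee for $\ell_1$-analysis minimization assumes the $\ell_1$-dictionary restricted isometry property ($\ell_1$-DRIP), with lower and upper constants $\alpha$ and $\beta$, at an order above $32\beta^2k/\alpha^2$. We reduce this order to $O(\beta\gamma L_k/\alpha^2)$. Here $\gamma\le\beta$ is the upper constant on single atoms, and $L_k\le k$ is the sum of the $k$ largest squared atom norms. First, we prove stable recovery of arbitrary complex signals at this order, using the upper inequality only at order $\lceil L_k\rceil$. Then, we treat $\ell_q\;(0<q\le1)$-analysis minimization with noise, and show by counterexamples that our order is optimal up to an absolute constant, jointly in $\alpha,\beta,\gamma,k,L_k$ and $q$. In particular, if an upper bound is known only on single atoms, the optimal order for $q=1$ is $(\gamma L_k/\alpha)^2$. In the standard basis, this is the square of the order that suffices for linear measurements.

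\section{Introduction}\label{sec:I}

\subsection{Sparse Phase Retrieval}

In sparse phase retrieval, one observes $y_i=|\ba_i^*\bx_0|^2+e_i$, $i=1,\dots,m$, where the vectors $\ba_i\in\C^n$ are known, the signal $\bx_0\in\C^n$ is sparse, and the noise obeys $\|\be\|_2\le\varepsilon$. The data do not see a global phase, so the error of an estimate $\bx$ is measured by
\[
\dist(\bx,\bx_0):=\min_{|c|=1}\|c\bx-\bx_0\|_2 .
\]
On the space $\mathbb{H}^{n\times n}$ of Hermitian matrices, define
\begin{equation}\label{def:A}
\cA(X):=(\ba_1^*X\ba_1,\dots,\ba_m^*X\ba_m),\qquad \rho(X):=\frac1m\|\cA(X)\|_1 ,
\end{equation}
so that $\by=\cA(\bx_0\bx_0^*)+\be$.

Wang and Xu \cite{WX} characterized exact recovery by $\ell_1$ minimization through a null space property. For real signals, Voroninski and Xu \cite{VX} introduced the strong restricted isometry property, and Gao, Wang and Xu \cite{GWX} derived stability from it. Xia and Xu \cite{XX21} treated complex $k$-sparse signals by comparing $\rho$ with the Frobenius norm on sparse matrices of rank two. Later they covered approximately sparse signals and $\ell_q$ minimization \cite{XX25}, assuming that the amplitude map is bi-Lipschitz on sparse vectors. For $q=1$, the order of that assumption is $k$ times a quadratic function of the ratio of the two Lipschitz constants. Chen and Maleki \cite{CM} recently studied efficient solvers with guarantees for approximately sparse signals. All these results concern the standard basis.

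\subsection{Dictionary-Sparse Phase Retrieval}

Let $n\ge2$, and let $D=(\bd_1,\dots,\bd_N)\in\C^{n\times N}$ be a Parseval frame, i.e., $DD^*=I$. Its columns are called atoms. For $0<q\le1$, the $\ell_q$-analysis model is
\begin{equation}\label{model}
\min_{\bx\in\C^n}\|D^*\bx\|_q^q\qquad\mbox{subject to}\qquad\|\cA(\bx\bx^*)-\by\|_2\le\varepsilon .
\end{equation}
Cand\`es et al.\ \cite{CENR} adapted restricted isometries to dictionaries for linear measurements. For real phaseless measurements, Gao \cite{Gao} did so with $q=1$, and Cao and Huang \cite{CH} with $q\le1$. Huo and Xiao \cite{HX} reached orders below $k$ in the real case, but their isometry constants must approach $1$ as the order decreases.

The closest work is that of Xia and Huo \cite{XH} on the complex case. Write $\|Z\|_{0,2}$ for the number of nonzero rows of $Z$, and put
\[
\cM_s:=\{DZD^*:\ Z\in\mathbb{H}^{N\times N},\ \rank(Z)\le2,\ \|Z\|_{0,2}\le s\}.
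\]
Their $\ell_1$-DRIP of order $(2,s)$ requires $\alpha\|X\|_F\le\rho(X)\le\beta\|X\|_F$ on $\cM_s$. Their main result \cite[Theorem 2.2]{XH} assumes this with $s=2rk$ and
\begin{equation}\label{old}
\alpha-\frac{4\beta}{\sqrt r}-\frac\beta r>0 .
\end{equation}
When $\|D^*\bx_0\|_0\le k$ (see Remark~\ref{rem:synthesis}), it bounds the error of a solution $\hat\bx$ of (\ref{model}) with $q=1$ by
\begin{equation}\label{oldbound}
\|\hat\bx\hat\bx^*-\bx_0\bx_0^*\|_F\le\frac{1+4/\sqrt r+1/r}{\alpha-4\beta/\sqrt r-\beta/r}\cdot\frac{2\varepsilon}{\sqrt m}.
\end{equation}
Condition (\ref{old}) forces $s>32\beta^2k/\alpha^2$.

In this paper, we determine the order that is actually needed. It involves a constant $\gamma\le\beta$ with $\rho(\bd_j\bd_j^*)\le\gamma\|\bd_j\|_2^2$ for all $j$, and the quantity
\[
L_k:=\max_{|T|\le k}\sum_{j\in T}\|\bd_j\|_2^2\le\min\{k,n\}.
\]
Up to an absolute constant, the answer is
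\begin{equation}\label{answer}
k\min\big\{\chi,\ \chi^{q/(2-q)}\big\},\qquad \chi=\frac{\beta\gamma L_k}{\alpha^2k},
\end{equation}
which equals $\beta\gamma L_k/\alpha^2$ for $q=1$. Our results contain (\ref{oldbound}) and strengthen it in three ways.
\begin{itemize}
\item The order is linear in $\beta$ for fixed $\gamma$, and the upper inequality is needed only on $\cM_{\lceil L_k\rceil}$. With no upper bound except on single atoms, the optimal order for $q=1$ is $(\gamma L_k/\alpha)^2$. For linear measurements and $D=I$, order $\gamma k/\alpha$ is enough in the corresponding situation \cite{LM,Ol}.
\item The sparsity $k$ is replaced by $L_k$, which is $kn/N$ for an equal-norm frame. The order can thus be an arbitrarily small fraction of $k$ while $\beta/\alpha$ stays fixed.
\item Stable recovery holds for all signals, sparse or not, and for all $0<q\le1$.
\end{itemize}
We replace the usual block decomposition by Maurey's random sampling of atoms \cite{Pi}. Oliveira \cite{Ol} and Lecu\'e and Mendelson \cite{LM} used this method to extend lower bounds for a quadratic form beyond sparse vectors. Here it is applied simultaneously to the two factors of the lifted error. That the number of nonzero coefficients can be a poor measure of complexity in redundant frames was shown, for linear Gaussian measurements, by Genzel, Kutyniok and M\"arz \cite{GKM}.

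Sect.~\ref{sec2} contains the main theorem for $q=1$, with explicit constants. Sect.~\ref{sec3} treats $0<q\le1$, and Sect.~\ref{sec4} proves that (\ref{answer}) is optimal. Sect.~\ref{sec:C} concludes.

\section{Unbalanced $\ell_1$-DRIP}\label{sec2}

The two inequalities in the $\ell_1$-DRIP play different roles, so we give each its own order.

\begin{Definition}[Unbalanced $\ell_1$-DRIP]\label{DRIP}
Let $s,t$ be positive integers and $0<\alpha\le\gamma\le\beta$. The map $\cA$ in (\ref{def:A}) has the unbalanced $\ell_1$-DRIP with orders $s,t$ and parameters $\alpha,\beta,\gamma$, if
\begin{align}
\rho(X)&\ge\alpha\|X\|_F &&\mbox{for all } X\in\cM_s,\label{low}\\
\rho(X)&\le\beta\|X\|_F &&\mbox{for all } X\in\cM_t,\label{up}\\
\rho(\bd_j\bd_j^*)&\le\gamma\|\bd_j\|_2^2 &&\mbox{for } j=1,\dots,N.\label{atom}
\end{align}
\end{Definition}

The $\ell_1$-DRIP of order $(2,s)$ is the case $t=s$, $\gamma=\beta$. At the other extreme $t=1$, $\beta=\gamma$, conditions (\ref{up}) and (\ref{atom}) coincide and can be checked atom by atom.

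Let $\sigma_k(\bz)_q:=\min_{|T|\le k}\|\bz_{T^c}\|_q$. Our main result is the following.

\begin{Theorem}\label{recovery}
Let $D$ be a Parseval frame. Suppose that $\cA$ has the unbalanced $\ell_1$-DRIP with orders $s,t$ and parameters $\alpha,\beta,\gamma$, and that
\begin{equation}\label{Delta}
\Delta:=\alpha-\frac{10\gamma L_k}{s}-\sqrt{\frac{20\beta\gamma L_k}{s}\Big(1+\frac{15L_k}{t}\Big)}>0 .
\end{equation}
Then, for every $\bx_0\in\C^n$, every solution $\hat\bx$ of (\ref{model}) with $q=1$ satisfies
\begin{equation}\label{mainbound}
\dist(\hat\bx,\bx_0)\le\max\left\{\frac{51\,\sigma_k(D^*\bx_0)_1}{\sqrt k},\ \min\Big\{\frac{\eta}{\|\bx_0\|_2},\sqrt\eta\Big\}\right\},
\qquad\eta:=\frac{2\sqrt2\,\varepsilon}{\Delta\sqrt m},
\end{equation}
where $\eta/0:=\infty$. If $\|D^*\bx_0\|_0\le k$, then also
\begin{equation}\label{liftbound}
\|\hat\bx\hat\bx^*-\bx_0\bx_0^*\|_F\le\frac{2\varepsilon}{\Delta\sqrt m}.
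\end{equation}
\end{Theorem}

The proof rests on two lemmas. Write $\bu\circ\bv:=\bu\bv^*+\bv\bu^*$. For a vector or matrix $V$ with $n$ rows, put
\[
\|V\|_{\cA}^2:=\rho(VV^*)=\frac1m\sum_{i=1}^m\|V^*\ba_i\|_2^2 .
\]
This seminorm comes from a semi-inner product, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\rho(\bu\circ\bv)\le2\|\bu\|_{\cA}\|\bv\|_{\cA}.
\end{equation}
To unit vectors $\bu,\bv$ with $\bu^*\bv\in\R$ we associate
\begin{equation}\label{notation}
U:=(\bu,\bv)\in\C^{n\times2},\quad F:=\|\bu\circ\bv\|_F,\quad b_j:=\|U^*\bd_j\|_2,\quad W:=\sum_{j=1}^N\|\bd_j\|_2\,b_j .
\end{equation}
Direct calculation shows that $F^2=2+2(\bu^*\bv)^2$, and that
\begin{equation}\label{facts}
\sqrt2\le F\le2,\qquad\|UU^*\|_F=F,\qquad\|U\|_{\rm op}^2=1+|\bu^*\bv|\le F,\qquad\|\bb\|_2=\sqrt2 .
\end{equation}

\begin{Lemma}\label{sampling}
Assume (\ref{low})--(\ref{atom}), and use the notation (\ref{notation}). Let $J\subseteq\{1,\dots,N\}$ and an integer $p\ge1$ satisfy $|J|+p\le s$, and set $\theta:=p^{-1/2}\sum_{j\notin J}\|\bd_j\|_2b_j$. Then
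\[
\rho(\bu\circ\bv)\ge\alpha F-2\gamma\theta^2-2\theta\sqrt{\beta\gamma\Big(F+\frac{3W^2}{t}\Big)} .
\]
\end{Lemma}

\begin{proof}
We have $U=\sum_jU_j$, where $U_j:=\bd_j\bd_j^*U$ satisfies $\|U_j\|_F=\|\bd_j\|_2b_j$. By (\ref{atom}), $\|U_j\|_{\cA}^2\le\gamma\|U_j\|_F^2$. Draw $j_1,\dots,j_p$ independently from $J^c$, with probabilities $\pi_j$ proportional to $\|U_j\|_F$, and set
\[
U':=\sum_{j\in J}U_j+\frac1p\sum_{i=1}^p\frac{U_{j_i}}{\pi_{j_i}},\qquad G:=U'-U .
\]
If $\theta=0$, the second sum is omitted. By independence,
\begin{equation}\label{var}
\E G=0,\qquad\E\|G\|_F^2\le\frac1p\sum_{j:\,\pi_j>0}\frac{\|U_j\|_F^2}{\pi_j}=\theta^2,\qquad\E\|G\|_{\cA}^2\le\gamma\theta^2 .
\end{equation}
Both columns of $U'$ are combinations of one set of at most $|J|+p$ atoms.

First, we run this construction with $\emptyset$ and $t$ in place of $J$ and $p$. Then $U'U'^*\in\cM_t$, and (\ref{var}) holds with $W^2/t$ in place of $\theta^2$. In the expansion
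\[
U'U'^*=UU^*+(UG^*+GU^*)+GG^*,
\]
the middle term has mean zero, and by (\ref{facts}) its Frobenius norm is at most $2\sqrt F\|G\|_F$. Jensen's inequality and (\ref{up}) give
\begin{equation}\label{UA}
\|U\|_{\cA}^2\le\E\|U'\|_{\cA}^2\le\beta\,\E\|U'U'^*\|_F
\le\beta\left(\sqrt{F^2+\frac{4FW^2}{t}}+\frac{W^2}{t}\right)\le\beta\Big(F+\frac{3W^2}{t}\Big).
\end{equation}

Next, we use the given $J$ and $p$. Write $U'=(\bu',\bv')$ and $G=(\bff,\bg)$. Then $\bu'\circ\bv'\in\cM_s$, and
\[
\bu'\circ\bv'=\bu\circ\bv+\bu\circ\bg+\bff\circ\bv+\bff\circ\bg .
\]
The two middle terms have mean zero, and $\|\bff\circ\bg\|_F\le\|G\|_F^2$. Hence
\[
\E\|\bu'\circ\bv'\|_F\ge\|\E(\bu'\circ\bv')\|_F\ge F-\theta^2 .
\]
Using (\ref{low}), (\ref{CS}) and (\ref{var}), we obtain
\begin{align*}
\alpha(F-\theta^2)\le\E\rho(\bu'\circ\bv')
&\le\rho(\bu\circ\bv)+\E\big(2\|U\|_{\cA}\|G\|_{\cA}+\|G\|_{\cA}^2\big)\\
&\le\rho(\bu\circ\bv)+2\sqrt\gamma\,\theta\|U\|_{\cA}+\gamma\theta^2 .
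\end{align*}
The claim follows from (\ref{UA}) and $\alpha\le\gamma$.
\end{proof}

\begin{Lemma}\label{rearr}
For every positive integer $K$, we have $W\le\sqrt{L_K}\,\big(\sqrt2+\sigma_K(\bb)_1/\sqrt K\big)$.
\end{Lemma}

\begin{proof}
Sorting both $(\|\bd_j\|_2)$ and $(b_j)$ in non-increasing order does not decrease $W$. After sorting, the first $K$ terms contribute at most $\sqrt{L_K}\|\bb\|_2$. In every remaining term, $\|\bd_j\|_2^2\le L_K/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
\textbf{Step 1}: Factor the lifted error.

Multiplying $\hat\bx$ by a phase, we may assume that $\bx_0^*\hat\bx\ge0$. Put $\bh:=\hat\bx-\bx_0$ and $\bw:=\hat\bx+\bx_0$. Then
\[
\|\bh\|_2=\dist(\hat\bx,\bx_0),\qquad\bh^*\bw\in\R,\qquad\|\bw\|_2\ge\max\{\|\bh\|_2,\|\bx_0\|_2\}.
\]
We may assume that $\bh\ne0$. Apply the notation (\ref{notation}) to $\bu:=\bh/\|\bh\|_2$ and $\bv:=\bw/\|\bw\|_2$. We have
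\[
H:=\hat\bx\hat\bx^*-\bx_0\bx_0^*=\tfrac12\|\bh\|_2\|\bw\|_2\;\bu\circ\bv .
\]
Since $\hat\bx$ and $\bx_0$ are both feasible, $\rho(H)\le\|\cA(H)\|_2/\sqrt m\le2\varepsilon/\sqrt m$. Therefore the inequality
\begin{equation}\label{goal}
\rho(\bu\circ\bv)\ge\Delta F
\end{equation}
implies (\ref{liftbound}). It then also implies $\|\bh\|_2\|\bw\|_2\le\sqrt2\|H\|_F\le\eta$, and so $\|\bh\|_2\le\min\{\eta/\|\bx_0\|_2,\sqrt\eta\}$. Thus, with $\sigma:=\sigma_k(D^*\bx_0)_1$, it suffices to prove (\ref{goal}) under the assumption
\begin{equation}\label{large}
\|\bh\|_2>51\sigma/\sqrt k ,
\end{equation}
which is automatic when $\sigma=0$.

\textbf{Step 2}: Bound the tail of $\bb$.

Let $\bz:=D^*\bx_0$, $\hat\bz:=D^*\hat\bx$, and let $T$ index the $k$ largest entries of $\bz$ in modulus. Put $\omega:=(\|\bh\|_2^{-2}+\|\bw\|_2^{-2})^{-1/2}$. Since $|\bd_j^*\bh|$ and $|\bd_j^*\bw|$ are at most $|\hat z_j|+|z_j|$,
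\begin{equation}\label{bj}
b_j\le\frac{|\hat z_j|+|z_j|}{\omega},\qquad\omega\ge\frac{\|\bh\|_2}{\sqrt2}.
\end{equation}
Let $\mu:=\omega^2/\|\bh\|_2^2\in[0,1]$, so that $1-\mu=\omega^2/\|\bw\|_2^2$, and consider
\[
\bx':=\bx_0+(1-2\mu)\hat\bx=(1-\mu)\bw-\mu\bh=\omega^2\Big(\frac{\bv}{\|\bw\|_2}-\frac{\bu}{\|\bh\|_2}\Big).
\]
The first expression gives $|z_j|-|\hat z_j|\le|\bd_j^*\bx'|$. The last gives $\|\bx'\|_2\le\|U\|_{\rm op}\,\omega\le\sqrt F\omega$. As $\|\hat\bz\|_1\le\|\bz\|_1$, we get
\[
\|\hat\bz_{T^c}\|_1\le\sigma+\sum_{j\in T}(|z_j|-|\hat z_j|)\le\sigma+\sqrt k\,\|D^*\bx'\|_2\le\sigma+\sqrt{kF}\,\omega .
\]
Together with (\ref{bj}), this yields
\begin{equation}\label{tail}
\sigma_k(\bb)_1\le\|\bb_{T^c}\|_1\le\sqrt{kF}+\frac{2\sqrt2\,\sigma}{\|\bh\|_2}.
\end{equation}

\textbf{Step 3}: Bound $\rho(\bu\circ\bv)$ from below.

By Lemma~\ref{rearr}, (\ref{tail}), (\ref{large}) and $F\ge\sqrt2$,
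\[
W\le\sqrt{L_k}\Big(\sqrt2+\sqrt F+\frac{2\sqrt2}{51}\Big)\le\sqrt{L_kF}\Big(2^{1/4}+1+\frac{2^{5/4}}{51}\Big)\le\sqrt{5L_kF}.
\]
Apply Lemma~\ref{sampling} with $J=\emptyset$ and $p=s$, for which $\theta^2\le5L_kF/s$. The result is (\ref{goal}).
\end{proof}

\begin{Remark}\label{rem:compare}
Theorem~\ref{recovery} implies (\ref{oldbound}), with a smaller constant. Indeed, assume the $\ell_1$-DRIP of order $(2,2rk)$ and (\ref{old}). Let $P$ project onto a plane spanned by two atoms, and let $(\bu,\bv)$ be a uniformly random orthonormal basis of that plane. Since $|\ba_i^*\bu|^2$ is uniform on $[0,\|P\ba_i\|_2^2]$,
\[
\sqrt2\alpha\le\E\rho(\bu\bu^*-\bv\bv^*)=\rho(P)/2\le\beta/\sqrt2 .
\]
Thus $\beta\ge2\alpha$, and (\ref{old}) forces $r>67$. With $s=t=2rk$, $\gamma=\beta$ and $L_k\le k$, we get
\[
\Delta\ge\alpha-\frac{5\beta}{r}-\frac{3.34\,\beta}{\sqrt r}\ge\alpha-\frac{4\beta}{\sqrt r}-\frac\beta r .
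\]
The argument in \cite{XH} uses $\|DZD^*\|_F=\|Z\|_F$ for truncated coefficient matrices $Z$, which can fail when $N>n$. The proof above does not need this identity.
\end{Remark}

\begin{Remark}\label{rem:orders}
Condition (\ref{Delta}) holds, with $\Delta\ge0.08\alpha$, in each of the following cases:
\begin{enumerate}
\item[(a)] $t\ge L_k$ and $s\ge400\beta\gamma L_k/\alpha^2$;
\item[(b)] $t=1$, $\beta=\gamma$ and $s\ge400(\gamma L/\alpha)^2$, where $L:=\max\{1,L_k\}$.
\end{enumerate}
Case (b) assumes only (\ref{low}) and (\ref{atom}).
\end{Remark}

\begin{Remark}\label{rem:gauss}
For $D=I$, standard complex Gaussian vectors $\ba_i$ give the $\ell_1$-DRIP of order $(2,s)$ with $\alpha=0.12$ and $\beta=2.45$, with probability at least $1-2e^{-cm}$, once $m\gtrsim s\log(en/s)$ \cite[Theorem 1.2]{XX21}. By rotation invariance and a union bound over the spans of $s$ atoms, the same holds for any $D$ once $m\gtrsim s\log(eN/s)$. So Theorem~\ref{recovery} applies when $m\gtrsim L\log(eN/L)$.

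For example, let $n=\nu^2\ge4$. Take the Gabor frame formed by all $n$ cyclic shifts and $\nu$ modulations of a flat window of length $\nu$ and height $1/\nu$. It is Parseval, and $\|\bd_j\|_2^2=1/\nu$. A pulse of length $\nu$ at an unknown position has at most $k=2n$ nonzero coefficients, and generically at least $n$. Here $L_k=2\sqrt n$, so $O(\sqrt n\log n)$ measurements suffice. In contrast, (\ref{old}) requires an order above $n$. Since some $n$ atoms span $\C^n$, this forces $m\ge n$.
\end{Remark}

\begin{Remark}\label{rem:synthesis}
Theorem 2.2 of \cite{XH} is worded for $\bx_0=D\bz_0$ with $\bz_0$ sparse, while its proof uses $DD^*=I$ and $\|D^*\bx_0\|_0\le k$. We have adopted the latter reading, because the former fails. To see this, let $N=n+1$, $D^*D=I-\mathbf{1}\mathbf{1}^*/N$ and $\bx_0=\bd_1$. No entry of $D^*\bx_0$ vanishes, so $\|D^*\bx\|_1$ is differentiable at $\bx_0$, with a nonzero gradient. For $m<n$ Gaussian vectors, this gradient almost surely lies outside their span. Moving orthogonally to that span then lowers the objective without changing the data. Yet for large $n$, (\ref{old}) holds with $k=1$ and $m=O(\log n)$ with high probability.
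\end{Remark}

\section{$\ell_q$-Analysis Minimization}\label{sec3}

For $q<1$, the coefficients of the error decay faster. It can then pay to keep the largest ones and to sample only the others, which is the purpose of the set $J$ in Lemma~\ref{sampling}. Theorem 3.3 of \cite{XH} treats sparse signals without noise, under an $\ell_q$ variant of the DRIP. We retain Definition~\ref{DRIP}, and allow both noise and arbitrary signals.

\begin{Theorem}\label{qrecovery}
There is an absolute constant $C$ with the following property. Let $0<q\le1$, let $D$ be a Parseval frame, and let $\cA$ have the unbalanced $\ell_1$-DRIP with orders $s,t$ and parameters $\alpha,\beta,\gamma$. Suppose that
\begin{equation}\label{qcond}
s\ge Ck\min\big\{\chi,\chi^{q/(2-q)}\big\},\qquad\chi:=\frac{\beta\gamma L_k}{\alpha^2k}\max\Big\{1,\frac{L_k}{t}\Big\}.
\end{equation}
Then, for every $\bx_0\in\C^n$, every solution $\hat\bx$ of (\ref{model}) satisfies
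\[
\dist(\hat\bx,\bx_0)\le\max\left\{\frac{\sigma_k(D^*\bx_0)_q}{k^{1/q-1/2}},\ \min\Big\{\frac{\eta}{\|\bx_0\|_2},\sqrt\eta\Big\}\right\},
\qquad\eta:=\frac{4\sqrt2\,\varepsilon}{\alpha\sqrt m}.
\]
If $\|D^*\bx_0\|_0\le k$, then also $\|\hat\bx\hat\bx^*-\bx_0\bx_0^*\|_F\le4\varepsilon/(\alpha\sqrt m)$.
\end{Theorem}

\begin{proof}
We take $C=2\cdot10^6$ and keep the notation of the previous proof, now with $\sigma:=\sigma_k(D^*\bx_0)_q$. As in Step 1 there, it suffices to show that $\rho(\bu\circ\bv)\ge\alpha F/2$ whenever $\sigma^q<k^{1-q/2}\|\bh\|_2^q$.

\textbf{Step 1}: Bound the tails of $\bb$.

From $\|\hat\bz\|_q^q\le\|\bz\|_q^q$ and H\"older's inequality,
\[
\|\hat\bz_{T^c}\|_q^q\le\sigma^q+\|(D^*\bh)_T\|_q^q\le2k^{1-q/2}\|\bh\|_2^q .
\]
By (\ref{bj}), it follows that $\|\bb_{T^c}\|_q^q\le3\cdot2^{q/2}k^{1-q/2}$. Also $\|\bb_T\|_q^q\le2^{q/2}k^{1-q/2}$, because $\|\bb\|_2=\sqrt2$. Hence
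\[
\|\bb\|_q\le\sqrt2\cdot4^{1/q}k^{1/q-1/2}\le\sqrt2\,(16k)^{1/q-1/2}.
\]
Outside its $p$ largest entries, $\bb$ is bounded by $p^{-1/q}\|\bb\|_q$. Thus $\sigma_p(\bb)_1\le p^{1-1/q}\|\bb\|_q$, and
\begin{equation}\label{stechkin}
\frac{\sigma_p(\bb)_1^2}{p}\le2\Big(\frac{16k}{p}\Big)^{(2-q)/q}\qquad\mbox{for all }p\ge1 .
\end{equation}
Since $L_{16k}\le16L_k$, Lemma~\ref{rearr} with $K=16k$ gives $W^2\le128L_k$.

\textbf{Step 2}: Choose $J$ and $p$ in Lemma~\ref{sampling} so that
\begin{equation}\label{theta}
\theta^2\le\frac{L_k}{10^4k\chi}.
\end{equation}

If $\chi\le1$, then $s\ge Ck\chi$. Take $J=\emptyset$ and $p=s$. Then $\theta^2\le128L_k/s$, and (\ref{theta}) holds.

If $\chi>1$, then $s\ge Ck\chi^{q/(2-q)}$. Take $p=\lfloor(s-k)/2\rfloor\ge s/4$. Let $J$ consist of the indices of the $k$ longest atoms and of the $p$ largest entries of $\bb$. Then $|J|+p\le s$, and $\|\bd_j\|_2^2\le L_k/k$ for $j\notin J$. By (\ref{stechkin}) and $(2-q)/q\ge1$,
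\[
\theta^2\le\frac{2L_k}{k}\Big(\frac{64k}{s}\Big)^{(2-q)/q}\le\frac{128L_k}{Ck\chi},
\]
so (\ref{theta}) holds again.

\textbf{Step 3}: Bound $\rho(\bu\circ\bv)$ from below.

Put $\beta':=\beta\max\{1,L_k/t\}$. Step 1 gives $\beta(F+3W^2/t)\le400\beta'$, and (\ref{theta}) says that $\theta\le\alpha/(100\sqrt{\beta'\gamma})$. By Lemma~\ref{sampling},
\[
\rho(\bu\circ\bv)\ge\alpha F-2\gamma\theta^2-40\theta\sqrt{\beta'\gamma}\ge\alpha F-0.41\alpha\ge\alpha F/2 .\qedhere
\]
\end{proof}

\begin{Remark}
Both theorems extend to frames that are not tight. Scale $D$ so that $\|D\|_{\rm op}\le1$, and let $\tilde D$ be any dual frame, i.e., $\tilde DD^*=I$. Keep $D$ in (\ref{model}), and use $\tilde D$ in Definition~\ref{DRIP} and in $L_k$. The proofs only need $U=\sum_j\tilde\bd_j\bd_j^*U$ and $\|D^*\bx\|_2\le\|\bx\|_2$, so they apply with $\|\tilde\bd_j\|_2$ in place of $\|\bd_j\|_2$.
\end{Remark}

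\section{Optimality of the Order}\label{sec4}

We now show that (\ref{qcond}) can be weakened by no more than an absolute factor. As in the sharp examples for linear measurements \cite{CZ}, we make the measurements annihilate one direction with a flat tail. In addition, the map must have the rank-one form (\ref{def:A}), and the atoms must be short.

\begin{Theorem}\label{sharp}
There is an absolute constant $c>0$ with the following property. Let $0<q\le1$, let $R,k,s$ be positive integers, and suppose that
\[
0<2400\alpha\le\gamma\le\beta\le\frac{\gamma k}{6R},\qquad
s\le ck\min\big\{\chi,\chi^{q/(2-q)}\big\},\qquad\chi:=\frac{\beta\gamma}{\alpha^2R}.
\]
Then there are a Parseval frame $D$ with $k/(2R)\le L_k\le k/R$, a map $\cA$ of the form (\ref{def:A}), and signals $\bx_0,\bx_1$ such that:
\begin{enumerate}
\item[(i)] for every $t$, $\cA$ has the unbalanced $\ell_1$-DRIP with orders $s,t$ and parameters $\alpha,\beta,\gamma$;
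\item[(ii)] $\|D^*\bx_0\|_0\le k$, $\cA(\bx_1\bx_1^*)=\cA(\bx_0\bx_0^*)$, and $\|D^*\bx_1\|_q<\|D^*\bx_0\|_q$.
\end{enumerate}
Thus (\ref{model}) fails for $\bx_0$ even with $\varepsilon=0$. If $\chi\le1$, then also $\|D^*\bx_1\|_0\le k$, so no decoder recovers all signals with at most $k$ nonzero coefficients.
\end{Theorem}

We need one standard fact.

\begin{Lemma}\label{bonami}
If $f$ is a real polynomial of degree at most $4$ in independent uniform random signs, then $(\E f^2)^{1/2}\le81\,\E|f|$.
\end{Lemma}

\begin{proof}
Bonami's lemma \cite[Chapter 9]{OD} states that $\E f^4\le9^d(\E f^2)^2$ in degree $d$. Combine it with H\"older's inequality $(\E f^2)^3\le(\E|f|)^2\,\E f^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
We take $c=10^{-8}$ and set
\[
\kappa:=\beta/\gamma,\quad k':=\lfloor k/2\rfloor,\quad M:=\max\{k',2s\},\quad\nu:=2k'+M,\quad n:=2s\nu .
\]
The hypotheses give $k'\ge k/3\ge2R\kappa$.

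\textbf{Step 1}: Construct the frame and the signals.

Let $\be_1,\dots,\be_n$ be the standard basis of $\C^n$, and let $P$ project onto the first $\nu$ coordinates. Split these coordinates into blocks of sizes $k',k',M$. Let $\bg_1,\bg_2,\bg_3$ be the indicator vectors of the blocks, scaled to unit length, and let $\Pi$ project onto their span. Define
\[
B:=\Pi+\sqrt{\tfrac1{2R}}\,(P-\Pi),\qquad Q:=\sqrt{1-\tfrac1{2R}}\,(P-\Pi)+(I-P).
\]
The atoms of $D$ are $B\be_1,\dots,B\be_\nu$, together with $R$ copies of $R^{-1/2}Q\boldsymbol\phi$ for each vector $\boldsymbol\phi$ of the orthonormal Fourier basis of $\C^n$. Then $DD^*=B^2+Q^2=I$. For $j\le\nu$,
\begin{equation}\label{norms}
\|\Pi\be_j\|_2^2\le\frac1{k'}\le\frac1{2R\kappa},\qquad\mbox{and hence}\qquad\frac1{2R}\le\|B\be_j\|_2^2\le\frac1R .
\end{equation}
The other atoms have squared norm at most $1/R$. As $\nu\ge k$, the bounds on $L_k$ follow.

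Put $\tau:=\frac12(k'/M)^{1/q-1/2}$. For $\Lambda>0$, let $\Lambda':=(\Lambda^2+1-\tau^2)^{1/2}$ and
\[
\bx_0:=\Lambda\bg_1+\bg_2,\qquad\bx_1:=\Lambda'\bg_1+\tau\bg_3 .
\]
For $\bx$ in the range of $\Pi$, we have $B\bx=\bx$ and $Q\bx=0$, so $D^*\bx$ and $\bx$ have the same nonzero entries. Thus $\|D^*\bx_0\|_0\le k$, and
\[
\|D^*\bx_0\|_q^q=k'^{\,1-q/2}(\Lambda^q+1),\qquad\|D^*\bx_1\|_q^q=k'^{\,1-q/2}(\Lambda'^q+2^{-q}).
\]
Since $\Lambda'^q-\Lambda^q\to0$ as $\Lambda\to\infty$, we can fix $\Lambda$ with $\|D^*\bx_1\|_q<\|D^*\bx_0\|_q$. If $\chi\le1$, then $2s\le k'$, so $M=k'$ and $\|D^*\bx_1\|_0\le k$.

Let $\bu$ and $\bv$ be the normalizations of $\bh:=\bx_1-\bx_0$ and $\bx_1+\bx_0$. They are orthogonal, because $\bx_0$ and $\bx_1$ are real vectors of equal length. The matrix $\bx_1\bx_1^*-\bx_0\bx_0^*$ is a multiple of $\bu\circ\bv$. Moreover, $\|\bh\|_2^2=(\Lambda'-\Lambda)^2+1+\tau^2\le2$.

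\textbf{Step 2}: Show that $\bu$ is far from the span of any $s$ atoms.

A combination of $s$ atoms has the form $B\bz+Q\bff$, where $\bz=P\bz$ is $s$-sparse and $\bff$ is a combination of at most $s$ Fourier vectors. Each entry of $\bff$ has modulus at most $\sqrt{s/n}\,\|\bff\|_2$, so $\|P\bff\|_2^2\le\|\bff\|_2^2/2$. Consequently,
\[
\|PQ\bff\|_2\le\|P\bff\|_2\le\|(I-P)\bff\|_2=\|(I-P)Q\bff\|_2 ,
\]
and therefore
\[
\|B\bz+Q\bff-\bh\|_2^2\ge\|B\bz-\bh+PQ\bff\|_2^2+\|PQ\bff\|_2^2\ge\tfrac12\|B\bz-\bh\|_2^2 .
\]
Let $\bz_3$ be the restriction of $\bz$ to the third block, and $\lambda:=\bg_3^*\bz_3$. Sparsity gives $\|\bz_3\|_2^2\ge(M/s)|\lambda|^2$. Keeping only the third block and using $M\ge2s$, we find
\[
\|B\bz-\bh\|_2^2\ge|\lambda-\tau|^2+\frac{\|\bz_3\|_2^2-|\lambda|^2}{2R}
\ge|\lambda-\tau|^2+\frac{M|\lambda|^2}{4sR}\ge\frac{\tau^2}2\min\Big\{1,\frac M{4sR}\Big\}.
\]
So the distance from $\bu$ to the span of any $s$ atoms is at least $\delta$, where
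\[
\delta^2:=\frac{\tau^2}8\min\Big\{1,\frac M{4sR}\Big\}.
\]
If $M=k'$, then $\delta^2\ge\min\{1/32,\,k/(384sR)\}$, and we use $s\le ck\chi$. If $M=2s$, then $\delta^2\ge(k/(6s))^{(2-q)/q}/(64R)$, and we use $s\le ck\chi^{q/(2-q)}$. In both cases, $\delta^2\ge\min\{1/32,\,1/(384c\chi R)\}$. Since $\kappa\ge1$ and $\kappa/(\chi R)=\alpha^2/\gamma^2$, we conclude that
\begin{equation}\label{delta}
\min\{1,\sqrt\kappa\,\delta\}\ge\min\Big\{\frac16,\frac{500\alpha}{\gamma}\Big\}\ge\frac{400\alpha}{\gamma}.
\end{equation}

\textbf{Step 3}: Construct the measurements.

Extend $(\bv+\bu)/\sqrt2$, $(\bv-\bu)/\sqrt2$ to an orthonormal basis of $\C^n$. In this basis, $\bu\circ\bv={\rm diag}(1,-1,0,\dots,0)$. Let $\zeta_j,\zeta_j',\zeta_j''$ be independent uniform signs, and let $\bxi$ have the coordinates
\[
\xi_j:=\frac{\zeta_j'+{\rm i}\zeta_j''}{\sqrt2}\quad(j=1,2),\qquad
\xi_j:=\frac{(1+\zeta_j)(\zeta_j'+{\rm i}\zeta_j'')}{2}\quad(j\ge3)
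\]
in this basis. Put $S:=I+(\sqrt\kappa-1)\bv\bv^*$. Let $\ba_1,\dots,\ba_m$ list the values of $\sqrt{\gamma/2}\,S\bxi$, one for each choice of the signs. Then
\begin{equation}\label{rhoE}
\rho(X)=\frac\gamma2\,\E|\bxi^*SXS\bxi| .
\end{equation}
As $S(\bu\circ\bv)S=\sqrt\kappa\,\bu\circ\bv$ and $|\xi_1|=|\xi_2|=1$, we have $\cA(\bu\circ\bv)=0$. This finishes the proof of (ii).

Since $\E\bxi\bxi^*=I$,
\[
\rho(\bx\bx^*)=\frac\gamma2\big(\|\bx\|_2^2+(\kappa-1)|\bv^*\bx|^2\big)\le\frac\beta2\|\bx\|_2^2 .
\]
By the spectral decomposition, (\ref{up}) holds for all Hermitian matrices of rank at most two. The vector $\bv$ lies in the range of $\Pi$. Hence $Q\bv=0$, and $|\bv^*B\be_j|^2\le\|\Pi\be_j\|_2^2\le\|B\be_j\|_2^2/\kappa$ by (\ref{norms}). This gives (\ref{atom}).

\textbf{Step 4}: Verify the lower bound (\ref{low}).

Let $X\in\cM_s$, and write $Y:=SXS$ in the basis of Step 3. The random variables $1$, $|\xi_j|^2-1$ $(j\ge3)$ and $\bar\xi_i\xi_j$ $(i\ne j)$ are orthonormal. Therefore
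\[
\E(\bxi^*Y\bxi)^2=(\tr Y)^2+V,\qquad V:=\sum_{j\ge3}Y_{jj}^2+\sum_{i\ne j}|Y_{ij}|^2 .
\]
The submatrix $Y':=(Y_{ij})_{i,j\ge3}$ has rank at most two, so $(\tr Y')^2\le2\|Y'\|_F^2\le2V$. It follows that
\begin{equation}\label{second}
\min_{\mu\in\R}\|Y-\mu\,\bu\circ\bv\|_F^2=\frac{(\tr Y-\tr Y')^2}2+V\le(\tr Y)^2+3V\le3\,\E(\bxi^*Y\bxi)^2 .
\end{equation}
Decompose $X=\lambda\bv\bv^*+\bv\circ\bz+X'$, with $\lambda\in\R$, $\bz\perp\bv$, and $X'$ Hermitian with $X'\bv=0$. Then $X\bv=\lambda\bv+\bz$ and $\|X\|_F^2\le2\|X\bv\|_2^2+\|X'\|_F^2$. The vector $X\bv$ is a combination of at most $s$ atoms. By Step 2, $|\bu^*X\bv|^2\le(1-\delta^2)\|X\bv\|_2^2$, so $X\bv$ is at distance at least $\delta\|X\bv\|_2$ from the line $\C\bu$. Hence, for every $\mu\in\R$,
\begin{align*}
\|Y-\mu\,\bu\circ\bv\|_F^2&=\kappa^2\lambda^2+2\|\sqrt\kappa\,\bz-\mu\bu\|_2^2+\|X'\|_F^2\\
&\ge\kappa\big\|X\bv-\mu\kappa^{-1/2}\bu\big\|_2^2+\|X'\|_F^2
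\ge\tfrac12\min\{1,\kappa\delta^2\}\|X\|_F^2 .
\end{align*}
Finally, $\bxi^*Y\bxi$ is a real polynomial of degree at most $4$ in the signs. Combining (\ref{rhoE}), Lemma~\ref{bonami}, (\ref{second}) and (\ref{delta}), we arrive at
\[
\rho(X)\ge\frac{\gamma}{162\sqrt6}\min\{1,\sqrt\kappa\,\delta\}\|X\|_F\ge\frac{400}{162\sqrt6}\,\alpha\|X\|_F\ge\alpha\|X\|_F .
\]
This proves (i).
\end{proof}

\begin{Remark}
Take $q=1$ and $\beta=\gamma k/(6R)$ in Theorem~\ref{sharp}. Then (\ref{low}) and (\ref{atom}) do not guarantee recovery at any order up to $(c/6)(\gamma k/(\alpha R))^2$. So the quadratic order in Remark~\ref{rem:orders}(b) is optimal as well. For $R=1$, the proof also works with $n=\nu$ and $D=B=I$, omitting the Fourier atoms. Hence the orders $\beta\gamma k/\alpha^2$ and $(\gamma k/\alpha)^2$ are already optimal in the standard basis.
\end{Remark}

\section{Conclusion}\label{sec:C}

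Xia and Huo \cite{XH} required the $\ell_1$-DRIP at an order proportional to $\beta^2k/\alpha^2$. We have shown that $\ell_1$-analysis minimization is stable for all complex signals once the lower inequality holds at order $O(\beta\gamma L_k/\alpha^2)$ and the upper inequality at order $\lceil L_k\rceil$. For $0<q\le1$, the order (\ref{answer}) is sufficient, and it is necessary in the parameter range of Theorem~\ref{sharp}. In particular, taking $q<1$ lowers the order when $\chi$ is large, whereas for $\chi\le1$ no decoder can improve on $\ell_1$-analysis minimization by more than a constant factor. Optimality is meant over the class of Parseval frames, and a particular frame may need less. We have not optimized the absolute constants, and we do not address the efficient solution of the non-convex model (\ref{model}).

\end{document}
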